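\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\prev}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Generalized Probabilistic Modus Ponens\\ for Rules with Rare Antecedents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Modus Ponens for Rules with Rare Antecedents}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The probabilistic modus ponens leads from premises with values $x$ and $y$ to
the interval $[xy,xy+1-x]$. Sanfilippo, Pfeifer, and Gilio showed that this
interval is unchanged when the categorical premise is a rule $A|H$. We determine
how far it can be improved when that premise is a Boolean compound of $n$ rules
whose antecedents have positive probability at most $h$. Let $0<x,y<1$. For
conjunctions and disjunctions we find the exact interval. For fixed $x$, its
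width is $O(h)$ uniformly in $n$. For arbitrary compounds we find the worst-case
width, for all $n$ and $h$, up to factors depending only on $x$ and $y$. When
$2\le n\le 1/h$ it has order $h\sqrt{n\log n}$, and an explicit construction shows
that the logarithm is needed. Finally, the least number of rules with which the
original lower bound $xy$ can be attained is asymptotic to $4x(1-x)y^2/h^2$ as
$h\to0$. The results also hold for a conditional conclusion $C|K$, when the
antecedents have positive probability at most $hP(K)$.
\end{abstract}

\section{Introduction}
Modus ponens detaches $C$ from the premises $A$ and ``if $A$ then $C$''. If the
premises are uncertain, with $P(A)=x$ and $P(C|A)=y$, the coherent values of
$P(C)$ form the interval $[xy,xy+1-x]$ (see, e.g., \cite{Wag04}). Sanfilippo,
Pfeifer, and Gilio \cite{SPG17} considered a reasoner whose categorical premise
is a rule, that is, a conditional event, and proved that the following bounds
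are sharp.
\begin{description}
\item[Generalized probabilistic modus ponens]
\emph{From $P(A|H)=x$ and $\prev[C|(A|H)]=y$ infer $xy\le P(C)\le xy+1-x$.}
\end{description}
The theory has since been extended to iterated conditionals whose antecedent is
a conjunction of rules \cite{GiSa19,GiSa21a}, and to arbitrary Boolean compounds
of rules \cite{FGGS22,FGGS23}. The agreement with the unconditional case has
reappeared for the Fr\'echet--Hoeffding bounds \cite{GiSa21b} and for Weak
Contraposition \cite{CPS26}.

These sharpness results leave the probabilities of the antecedents free. In
particular one may take $P(H)=1$, and then the rule $A|H$ behaves like the fact
$A$. But rules often concern special circumstances. We ask how much more can be
inferred when every rule is known to apply only rarely, and how many rules it
takes to lose this advantage.
\begin{description}
\item[Modus ponens with rare antecedents]
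\emph{Let $T$ be a Boolean compound of $A_1|H_1,\dots,A_n|H_n$. From
$\prev(T)=x$, $\prev[(C|K)|T]=y$, and $0<P(H_i)\le hP(K)$ for all $i$, infer
bounds on $z=P(C|K)$.}
\end{description}
The case $K=\Omega$ gives the conclusion of \cite{SPG17}, where conditional
conclusions are proposed for further study. All our examples have $K=\Omega$, so
the results are the same for both kinds of conclusion. For $0<x,y<1$ we prove
the following.
\begin{enumerate}
\item If $T$ is the conjunction of the $n$ rules, the exact range of $z$ is
\[
\big[\,y-(1-x)\min\{y,\theta\},\ y+(1-x)\min\{1-y,\theta\}\,\big],
\qquad \theta=\frac{nh}{1+(n-1)x}.
\]
Thus $|z-y|<h(1-x)/x$, however many rules are conjoined and even if their
antecedents cover the sure event.
\item Over all compounds of at most $n$ rules, the supremum of $|z-y|$ is, up to
factors depending only on $x$ and $y$,
\begin{equation}\label{EQ:PSI}
\Psi(n,h)=\min\Big\{1,\ h\sqrt{n\ln(2+N)}\Big\},\qquad
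N=\min\Big\{n,\frac1{nh^2}\Big\}.
\end{equation}
The logarithm comes from overlaps between the antecedents.
\item The least $n$ for which $z=xy$ is possible lies between $4x(1-x)y^2/h^2$
and $\lceil 2xy/h\rceil\,\lceil 2(1-x)y/h\rceil$.
\end{enumerate}

For one rule and $K=\Omega$, the first result follows quickly from the known
formula $\prev[C|(A|H)]=P(C|AH)P(H)+P(C\no H)$, an instance of Adams conditioning
\cite{Bra05}. We know of no earlier bounds of this kind for several rules. The
proofs use a continuous-time form of van Fraassen's model of conditionals
\cite{vF76,Kau09}. The uniformity in $n$ of the first result is analogous to the
bounds on the average sensitivity of formulas with short clauses
\cite{Ama11,Bop97}. Our main construction compares about $\sqrt n$ reference
items with each other, and every other item with a reference item. This pattern
is used by Braverman, Mao, and Weinberg \cite{BMW16} for partitioning a set with
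one round of comparisons.

Section~\ref{SEC:PRE} sets up compound conditionals and their representation by
random clocks. Section~\ref{SEC:COV} contains two covariance inequalities and the
main construction. The three results above are proved in Section~\ref{SEC:MP},
and Section~\ref{SEC:END} comments on what remains open.

\section{Preliminary notions}\label{SEC:PRE}
An event and its indicator are denoted by the same symbol. We write $AB$,
$A\vee B$, and $\no A$ for conjunction, disjunction, and negation, and $\Omega$ for
the sure event. An event $D$ is identified with $D|\Omega$. Except in
Remark~\ref{REM:NULL}, all conditioning events have positive probability.

Given finitely many events and a probability $P$, we fix a finite partition of
$\Omega$ on whose members all these events have a definite truth value, and we
discard the members of probability zero. The remaining ones are called
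\emph{cells}, and $p_a$ denotes the probability of the cell $a$.

\subsection{Compound and iterated conditionals}
We follow \cite[Section 3]{FGGS22}. A \emph{compound} of the rules
$A_1|H_1,\dots,A_n|H_n$ is a term $T$ built from them and the constants $0,1$ by
$\wedge,\vee,\neg$. The \emph{reduct} $T^a$ of $T$ at a cell $a$ is obtained by
replacing $A_i|H_i$ with $1$ if $a\subseteq A_iH_i$ and with $0$ if
$a\subseteq\no{A_i}H_i$, and then simplifying the constants. Let $H_T$ be the
disjunction of the antecedents occurring in $T$. Previsions are given by
$\prev(0)=0$, $\prev(1)=1$, and the recursion
\begin{equation}\label{EQ:REC}
\prev(T)=\sum_{a\subseteq H_T}P(a|H_T)\,\prev(T^a).
\end{equation}
They do not depend on the chosen partition. As a random quantity, $T$ takes the
value $\prev(T^a)$ on $a$. For conjunctions and disjunctions this is the notion of
\cite{GiSa19}.

For compounds $S$ and $T$, the \emph{iterated conditional} $S|T$ is the random
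quantity $S\wedge T+\mu(1-T)$, where $\mu$ is its prevision. This is the definition
used in \cite{SPG17} for single rules and in \cite{GiSa21a} for conjunctions. We
only consider the case $\prev(T)>0$, where linearity determines $\mu$ through the
product formula $\prev(S\wedge T)=\mu\,\prev(T)$. Thus $P$ determines all the
previsions that we need, and an assessment of them is coherent when it arises
from some $P$.

\begin{definition}\label{DEF:Z}
Let $A_1,H_1,\dots,A_n,H_n,C,K$ be logically independent, let $T$ be a compound of
the rules $A_i|H_i$, and let $0<x<1$, $0\le y\le1$, $h>0$. The set $Z_T(x,y,h)$
consists of the values $z=P(C|K)$ given by the probabilities $P$ such that
\begin{equation}\label{EQ:PREM}
\prev(T)=x,\qquad \prev[(C|K)|T]=y,\qquad 0<P(H_i)\le hP(K)\quad(1\le i\le n).
\end{equation}
The union of these sets over all compounds of at most $n$ rules is denoted by
$Z_n(x,y,h)$.
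\end{definition}

\begin{remark}
Our examples are described by means of logically related events. They yield
examples for Definition~\ref{DEF:Z}: give the logically independent events the
same joint distribution, with probability zero on the constituents that do not
occur.
\end{remark}

\subsection{Representation by random clocks}
On an auxiliary probability space, with probability $\Pr$ and expectation $\E$,
attach to the cells independent exponential \emph{clocks} $\tau_a$ with rates
$p_a$. For an event $D$ put $\tau(D)=\min_{a\subseteq D}\tau_a$, with
$\min\emptyset=\infty$. If $P(D)>0$, then $\tau(D)$ is exponential with rate $P(D)$.
The minimum is attained at a given $a\subseteq D$ with probability $p_a/P(D)$,
independently of its value. We call the cell attaining it the \emph{first cell}
of $D$. Put
\[
(A|H)^*=\one\big[\tau(AH)<\tau(\no AH)\big],
\]
and define $T^*\in\{0,1\}$ for every compound $T$ by the Boolean operations. Let
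$T^*_a$ be the value that $T^*$ takes when $\tau_a$ is replaced by $0$. It does not
depend on $\tau_a$, and $T^*_a=(T^a)^*$.

The next lemma is a form of the known representation of compounds by random
sequences or orderings of worlds \cite{vF76,Kau09,FGH20,FGGS23}. Identity
(\ref{EQ:STAT}) expresses the stationarity of the move-to-front rule \cite{Hen72}.

\begin{lemma}\label{LEM:CLOCK}
For every compound $T$ we have $\prev(T)=\E T^*$ and
\begin{equation}\label{EQ:STAT}
\E T^*=\sum_a p_a\,\E T^*_a .
\end{equation}
\end{lemma}
\begin{proof}
The first cell of $\Omega$ is $a$ with probability $p_a$. Given this, the
differences $\tau_b-\tau_a$, $b\ne a$, are independent exponentials with rates $p_b$.
As $T^*$ depends only on the order of the clocks, (\ref{EQ:STAT}) follows. For
$a\not\subseteq H_T$ we have $T^*_a=T^*$. Moving these terms to the left side shows
that $\E T^*$ satisfies (\ref{EQ:REC}). Hence $\prev(T)=\E T^*$, by induction on the
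number of rules in $T$.\qed
\end{proof}

We write $\gamma(T,S)=\prev(T\wedge S)-\prev(T)\prev(S)$ for the covariance of $T^*$
and $S^*$. If $D$ is an event, then (\ref{EQ:STAT}) applied to $T\wedge D$ gives
\begin{equation}\label{EQ:COVD}
\prev(T\wedge D)=\sum_{a\subseteq D}p_a\prev(T^a),\qquad
\gamma(T,D)=\sum_{a\subseteq D}p_a\,\E[T^*_a-T^*].
\end{equation}
Under (\ref{EQ:PREM}), the product formula and Lemma~\ref{LEM:CLOCK} give
\begin{equation}\label{EQ:BASIC}
x(y-z)=\gamma(T,C|K),\qquad xy\le z\le xy+1-x .
\end{equation}

Two cells are \emph{neighbours} if, for some $i$, one lies in $A_iH_i$ and the other
in $\no{A_i}H_i$. Let $d_a$ be the total probability of the neighbours of $a$, and
let $\sigma_a$ be the least of their clocks. Then $\sigma_a$ is independent of
$\tau_a$ and exponential with rate $d_a$ (it is infinite if $d_a=0$). If
$\tau_a<\sigma_a$, every rule whose antecedent contains $a$ already has the truth
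value that $a$ gives it. Therefore
\begin{equation}\label{EQ:LOCAL}
T^*=T^*_a\quad\text{whenever }\tau_a<\sigma_a .
\end{equation}
Counting ordered pairs of neighbours, we also get
\begin{equation}\label{EQ:EDGES}
\sum_a p_ad_a\le 2\sum_{i=1}^nP(A_iH_i)P(\no{A_i}H_i)\le\frac12\sum_{i=1}^nP(H_i)^2 .
\end{equation}

\section{Some results on the covariance of compound conditionals}\label{SEC:COV}
In this section we bound $\gamma(T,C|K)$, first for conjunctions and then for all
compounds. We then construct a compound with large covariance. Throughout,
$S=C|K$, $z=P(C|K)$, and $k=P(K)$. By (\ref{EQ:STAT}), applied to $T\wedge S$ and
to $T$,
\begin{equation}\label{EQ:COVS}
\gamma(T,S)=\E[T^*(S^*-z)]=\sum_ap_a\,\E[T^*_a(S^*_a-z)].
\end{equation}
Here $S^*_a=S^*$ if $a\not\subseteq K$, while for $a\subseteq K$ the quantity $S^*_a$
is the truth value $C(a)$ of $C$ on $a$. Note that
$\sum_{a\subseteq K}p_a(C(a)-z)=0$.

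\begin{proposition}\label{PROP:CONJ}
Let $T=\bigwedge_{i=1}^n(A_i|H_i)$, with $0<P(H_i)\le hk$ for all $i$ and
$\prev(T)=x\in(0,1)$. Then
\[
|\gamma(T,S)|\le x(1-x)\,\frac{nh}{1+(n-1)x}.
\]
\end{proposition}
\begin{proof}
Let $B=\bigvee_i\no{A_i}H_i$ be the event that some rule is violated, and let
$\beta=P(B)$. Since $x<1$, we have $\beta>0$. We first show that
\begin{equation}\label{EQ:FLUX}
k\,|\gamma(T,S)|\le x\beta .
\end{equation}
We have $\sum_ap_a\E[T^*(S^*_a-z)]=(1-k)\gamma(T,S)$. Subtract this from
(\ref{EQ:COVS}) and use $\sum_ap_a\E[T^*_a-T^*]=0$ to obtain
\[
k\,\gamma(T,S)=\sum_ap_a\,\E[(T^*_a-T^*)S^*_a].
\]
If $a\subseteq B$, then $T^*_a-T^*=-T^*\le0$. If $a\not\subseteq B$, then
$T^*_a-T^*\ge0$. The cells of the first kind contribute $-x\beta$ to the vanishing
sum $\sum_ap_a\E[T^*_a-T^*]$, so those of the second kind contribute $x\beta$. As
$0\le S^*_a\le1$, inequality (\ref{EQ:FLUX}) follows.

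It remains to bound $\beta$. Partition $B$ into events $B_i\subseteq\no{A_i}H_i$, some
of which may be empty. Put $\beta_i=P(B_i)$ and $g_i=P(A_iH_i\no B)$, so that
$g_i\le hk-\beta_i$. Suppose that $T^*=1$ and that the first cell of $B$ lies in
$B_i$. Then some cell of $A_iH_i$ precedes it, and that cell lies outside $B$. So
$\tau(A_iH_i\no B)<\tau(B)$. The function $f(t)=t/(t+\beta)$ is increasing and concave
on $[0,\infty)$, and $\sum_i\beta_i^2\ge\beta^2/n$. Hence
\[
x\le\sum_i\frac{\beta_i}{\beta}f(g_i)
\le f\Big(hk-\sum_i\frac{\beta_i^2}{\beta}\Big)\le f\Big(hk-\frac\beta n\Big).
\]
Solving for $\beta$ gives $\beta\le(1-x)\,nhk/(1+(n-1)x)$. Together with
(\ref{EQ:FLUX}), this proves the claim.\qed
\end{proof}

For a general compound, the differences $T^*_a-T^*$ have no fixed sign. We use
instead that two neighbours cannot each precede the other.

\begin{proposition}\label{PROP:UPPER}
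Let $T$ be a compound of at most $n$ rules, with $0<P(H_i)\le hk$ for all $i$ and
$nh^2\le1$. Let $\ell=\ln(2+N)$, with $N$ as in (\ref{EQ:PSI}). Then
\[
|\gamma(T,S)|\le\tfrac32\,h\sqrt{n\ell}.
\]
\end{proposition}
\begin{proof}
Put $\lambda=kh\sqrt n$, $\kappa=\lambda^2/2$, and $\varepsilon=2/\lambda$. Then
$\kappa\varepsilon=\lambda$, and $\sum_ap_ad_a\le\kappa$ by (\ref{EQ:EDGES}). In the
first two steps we prove that
\begin{equation}\label{EQ:EVENT}
|\gamma(T,D)|\le\tfrac32\lambda\sqrt\ell\qquad\text{for every event }D\subseteq K.
\end{equation}

\emph{Step 1: reduction to a second moment.}
By (\ref{EQ:LOCAL}), cells with $d_a=0$ contribute nothing to $\gamma(T,D)$ in
(\ref{EQ:COVD}). Let $\mathcal D$ be the set of the other cells of $D$, which we may
assume to be nonempty, and let $u$ be their total probability. They lie in $K$ and
in $\bigvee_iH_i$. So $u\le k\min\{1,nh\}$, that is, $u/\lambda\le\sqrt N$. For
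$a\in\mathcal D$ define
\[
I_a=\one[\sigma_a>\varepsilon],\qquad
R_a=I_a\,\frac{\one[\tau_a<\sigma_a]}{1-e^{-p_a\sigma_a}} .
\]
Given all the clocks other than $\tau_a$, the mean of $R_a$ is $I_a$. By
(\ref{EQ:LOCAL}) it follows that $\E[T^*R_a]=\E[T^*_aR_a]=\E[T^*_aI_a]$. Therefore
\[
\E[T^*_a-T^*]=\E[T^*(R_a-I_a)]+\E[(T^*_a-T^*)(1-I_a)].
\]
The last term has absolute value at most
$\Pr[\sigma_a\le\varepsilon]\le d_a\varepsilon$. Let
$Y=\sum_{a\in\mathcal D}p_a(R_a-I_a)$. Since $\E Y=0$, we get from (\ref{EQ:COVD})
\begin{equation}\label{EQ:SECOND}
|\gamma(T,D)|\le\kappa\varepsilon+\big|\E[(T^*-\tfrac12)Y]\big|
\le\lambda+\tfrac12\sqrt{\E Y^2}.
\end{equation}

\emph{Step 2: the second moment.}
Expand $\E Y^2$ as the sum of the terms $p_ap_b\,\E[(R_a-I_a)(R_b-I_b)]$. There are
three cases.

$(i)$ If $a\ne b$ are not neighbours, then $R_b-I_b$ does not depend on $\tau_a$.
Integrating first over $\tau_a$ shows that the term is zero.

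$(ii)$ If $a$ and $b$ are neighbours, then $R_aR_b=0$, because $\tau_a<\tau_b$ and
$\tau_b<\tau_a$ cannot both hold. Thus $(R_a-I_a)(R_b-I_b)\le I_aI_b\le1$, and these
terms add up to at most $\sum_ap_ad_a\le\kappa$.

$(iii)$ Let $a=b$. Given the other clocks, the variance of $R_a$ is
$I_a/(e^{p_a\sigma_a}-1)\le I_a/(p_a\sigma_a)$. Since $e^{-t}\le1/(1+t)$, the term is at
most
\[
p_a\,\E\Big[\frac{I_a}{\sigma_a}\Big]
=p_ad_a\int_{d_a\varepsilon}^\infty\frac{e^{-t}}{t}\,dt
\le p_ad_a\ln\Big(1+\frac1{d_a\varepsilon}\Big).
\]
The function $d\mapsto d\ln(1+1/(d\varepsilon))$ is increasing and concave. By
Jensen's inequality with weights $p_a/u$, these terms add up to at most
$\kappa\ln(1+u/(\kappa\varepsilon))\le\kappa\ln(1+\sqrt N)$.

As $N\ge1$, both $1$ and $\ln(1+\sqrt N)$ are at most $\ell$. Hence
$\E Y^2\le2\kappa\ell=\lambda^2\ell$, and (\ref{EQ:SECOND}) gives (\ref{EQ:EVENT}).

\emph{Step 3: the conditional conclusion.}
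Separating the cells inside and outside $K$ in (\ref{EQ:COVS}), we find
\[
\gamma(T,S)=(1-z)\,\gamma(T,CK)-z\,\gamma(T,\no CK)
+\sum_{a\not\subseteq K}p_a\,\gamma(T^a,S).
\]
This identity and (\ref{EQ:EVENT}) hold for every compound of the given rules, and
reducts are again such compounds. So the supremum $\Gamma\le1$ of $|\gamma(T,S)|$
over these compounds satisfies $\Gamma\le\frac32\lambda\sqrt\ell+(1-k)\Gamma$. Thus
$\Gamma\le\frac32\lambda\sqrt\ell/k=\frac32h\sqrt{n\ell}$.\qed
\end{proof}

\begin{remark}\label{REM:DISJ}
If the $H_i$ are pairwise incompatible, no logarithm appears. Indeed, the variables
$(A_i|H_i)^*$ are then independent. Let $v_i$ be their variances, and let $c_i$ be the
expected change of $T^*$ when the $i$th variable is switched from $0$ to $1$.
Bessel's inequality gives $\sum_iv_ic_i^2\le1/4$, and (\ref{EQ:COVD}) gives
$|\gamma(T,D)|\le hk\sum_iv_i|c_i|\le hk\sqrt n/4$. By Step~3,
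$|\gamma(T,S)|\le h\sqrt n/4$.
\end{remark}

We now show that overlapping antecedents do produce the logarithm. Some of the
rules serve to rank a set of reference cells. A cell that precedes a reference of
low rank must be early, and the compound is a weighted vote that collects this
evidence from all ranks.

\begin{proposition}\label{PROP:LOWER}
Let $r\ge1$ be an integer, let $L=\sum_{j=1}^r1/j$, and let $2r^2+r$ cells of equal
probability $p$ be given. There are a disjunction $C_0$ of some of these cells and a
compound $T_0$ of $\binom r2+2r^2$ rules, each of the form $a|(a\vee b)$ for two of
these cells, such that
\[
\gamma(T_0,C_0)\ge\frac{p\,r\sqrt L}{32}.
\]
\end{proposition}
\begin{proof}
Call $r$ of the cells \emph{references}. Divide the other cells among the references,
so that each reference has $r$ \emph{positive leaves} and $r$ \emph{negative leaves}.
Let $C_0$ be the disjunction of all positive leaves. Take one rule $b|(b\vee b')$ for
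each pair of references, and the rule $a|(a\vee b)$ for each leaf $a$, where $b$ is
its reference.

Rank the references by increasing clocks. Let $m_j^+$ and $m_j^-$ count the positive
and the negative leaves of the reference of rank $j$ that precede this reference. Put
\[
W=\sum_{j=1}^r\frac{m_j^+-m_j^-}{j}.
\]
The truth values of the rules determine $W$. So for each real $s$ there is a compound
$T_s$ of these rules with $T_s^*=\one[W>s]$.

The variables $1-e^{-p\tau_a}$ of the given cells are independent and uniform on
$[0,1]$. Let $U_j$ be the one belonging to the reference of rank $j$, so that
$\E U_j=j/(r+1)$. Given the clocks of the references, the counts $m_j^\pm$ are
independent and binomial with parameters $r$ and $U_j$. Hence $W$ has conditional mean
zero, and
\[
\E W^2=\sum_{j=1}^r\frac{2r\,\E[U_j(1-U_j)]}{j^2}\le2L .
\]
With $M=1+\sqrt{8L}\le4\sqrt L$, Chebyshev's inequality gives $\Pr[|W|>M-1]\le1/4$.

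Let $a$ be a positive leaf whose reference has rank $j$. Replacing $\tau_a$ by $0$
increases $W$ by an amount $\Delta_a$, which is $0$ if $a$ already precedes its
reference and $1/j$ otherwise. The total increase
\[
V=\sum_{a\subseteq C_0}\Delta_a=\sum_{j=1}^r\frac{r-m_j^+}{j}
\]
satisfies $0\le V\le rL$. Moreover $\E V=r\big(L-\frac r{r+1}\big)\ge rL/2$, because
$L\ge r^2/\sum_{j\le r}j=2r/(r+1)$. By (\ref{EQ:COVD}),
\[
\gamma(T_s,C_0)=p\sum_{a\subseteq C_0}\Pr[W\le s<W+\Delta_a].
\]
If $|W|\le M-1$, each interval $[W,W+\Delta_a)$ lies in $[-M,M]$. Therefore
\[
\int_{-M}^M\gamma(T_s,C_0)\,ds\ \ge\ p\,\E\big[V\,\one[|W|\le M-1]\big]
\ \ge\ p\Big(\frac{rL}2-\frac{rL}4\Big)=\frac{prL}4 .
\]
Some $s$ thus has $\gamma(T_s,C_0)\ge prL/(8M)\ge pr\sqrt L/32$, and the corresponding
compound is the required one.\qed
\end{proof}

\section{Generalized Modus Ponens with rare antecedents}\label{SEC:MP}
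We now propagate the previsions $x$ and $y$ to the conclusion. Three observations are
used in the constructions.

\begin{remark}\label{REM:MIX}
Replacing $C$ by $\no C$ shows that $z\in Z_T(x,y,h)$ if and only if
$1-z\in Z_T(x,1-y,h)$. Moreover, if $z$ is attained with $K=\Omega$, then so is every
value between $z$ and $y$. To see this, let $0\le\alpha\le1$ and split the cells so as
to obtain an event $C'$ with $P(C'|a)=\alpha C(a)+(1-\alpha)y$ for every old cell $a$.
Then $P(C')=\alpha z+(1-\alpha)y$, while $\prev(T\wedge C')=xy$ by (\ref{EQ:COVD}).
\end{remark}

\begin{remark}\label{REM:SPLIT}
Let $G$ and $B$ be incompatible events, partitioned into events $G_1,\dots,G_q$ and
$B_1,\dots,B_{q'}$ of positive probability. We have $\tau(G)<\tau(B)$ exactly when some
$j$ satisfies $\tau(G_j)<\tau(B_l)$ for all $l$. By Lemma~\ref{LEM:CLOCK}, the rule
$G|(G\vee B)$ can therefore be replaced by
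\[
\bigvee_{j=1}^q\ \bigwedge_{l=1}^{q'}\ \big(G_j|(G_j\vee B_l)\big)
\]
in any compound, without changing the prevision of that compound.
\end{remark}

\begin{remark}\label{REM:ONE}
Let $0<t\le y$. Choose pairwise incompatible events $G,B,D$ with probabilities $xt$,
$(1-x)t$, $y-t$, and put $T=G|(G\vee B)$ and $C=G\vee D$. Then $\prev(T)=x$ and
$\prev(T\wedge C)=xt+x(y-t)=xy$. Hence $\prev(C|T)=y$, while $P(C)=y-(1-x)t$.
\end{remark}

\begin{theorem}\label{THM:CONJ}
Let $0<x<1$, $0\le y\le1$, and $h>0$. If $T$ is the conjunction of $n$ rules, then
$Z_T(x,y,h)=[z',z'']$, where
\[
z'=y-(1-x)\min\{y,\theta\},\qquad z''=y+(1-x)\min\{1-y,\theta\},
\]
and $\theta=nh/(1+(n-1)x)$. If $T$ is the disjunction of $n$ rules, the same holds with
$\theta=nh/(1+(n-1)(1-x))$.
\end{theorem}
\begin{proof}
For the conjunction, Proposition~\ref{PROP:CONJ} gives
$|\gamma(T,C|K)|\le x(1-x)\theta$. For the disjunction, the same inequality follows by
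applying the proposition to $\bigwedge_i(\no{A_i}|H_i)$, which has prevision $1-x$ and
the opposite covariance. In both cases (\ref{EQ:BASIC}) shows that
$Z_T(x,y,h)\subseteq[z',z'']$.

Conversely, let $y>0$ and take $t=\min\{y,\theta\}$ in Remark~\ref{REM:ONE}, so that
$P(C)=z'$. By Remark~\ref{REM:SPLIT}, splitting $B$ into $n$ equally probable parts
turns $G|(G\vee B)$ into a conjunction of $n$ rules. Their antecedents have probability
$t(x+(1-x)/n)\le h$. For the disjunction we split $G$ instead, and the antecedents have
probability $t(x/n+1-x)\le h$. By Remark~\ref{REM:MIX}, all values in $[z',y]$ are
attained when $y>0$, and all values in $[y,z'']$ are attained when $y<1$. Since $z'=y$
for $y=0$ and $z''=y$ for $y=1$, this covers $[z',z'']$ in every case.\qed
\end{proof}

\begin{theorem}\label{THM:MAIN}
Let $0<x,y<1$, $n\ge1$, and $h>0$. Put $\eta=\min\{y,1-y\}$, and let $\Psi=\Psi(n,h)$ be
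given by (\ref{EQ:PSI}). Then
\[
[\,y-c'\Psi,\ y+c'\Psi\,]\ \subseteq\ Z_n(x,y,h)\ \subseteq\
[\,y-c''\Psi,\ y+c''\Psi\,],
\]
where $c'=(1-x)\eta/900$ and $c''=3/(2x)$.
\end{theorem}
\begin{proof}
Write $\ell=\ln(2+N)$. If $\Psi=1$ or $nh^2>1$, then $\Psi\ge\sqrt{\ln2}>2/3$ and the
second inclusion is trivial. Otherwise it follows from Proposition~\ref{PROP:UPPER} and
(\ref{EQ:BASIC}).

For the first inclusion we may assume that $nh^2\le1$, because $Z_n(x,y,h)$ grows with
$h$ and $\Psi(n,n^{-1/2})=1$. By Remark~\ref{REM:MIX}, it suffices to find for each $y$
an example with $K=\Omega$ and $y-z\ge c'h\sqrt{n\ell}$. If $n\le2$, then
$h\sqrt{n\ell}<2h$, and Remark~\ref{REM:ONE} with $t=\eta h$ provides one. So let
$n\ge3$, and put
\[
r=\Big\lfloor\sqrt{\min\{n/3,\ 1/(nh^2)\}}\Big\rfloor,\qquad
q=\Big\lfloor\frac{\sqrt{n/3}}{r}\Big\rfloor,\qquad p=\frac{\eta qh}4 .
\]
Then $r,q\ge1$ and $rh\sqrt n\le1$, so that
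\begin{equation}\label{EQ:PAR}
\tfrac12\sqrt{n/3}\le rq\le\sqrt{n/3},\qquad 4r^2p=\eta\,rh\cdot rq\le\eta .
\end{equation}
Also $2+N\le2+3(r+1)^2\le(r+1)^4$, whence $L=\sum_{j\le r}1/j\ge\ln(r+1)\ge\ell/4$. Take
$T_0$ and $C_0$ from Proposition~\ref{PROP:LOWER}. We adjust them to the three
requirements in (\ref{EQ:PREM}).

\emph{The value $x$.}
Since $\gamma(T_0,C_0)>0$, the prevision $x_0$ of $T_0$ lies in $(0,1)$. If $x_0=x$, put
$T=T_0$. Otherwise take two new cells $g,b$ of total probability $p$, and the rule
$Q=g|(g\vee b)$. If $x_0>x$, choose $\prev(Q)=x/x_0$ and put $T=T_0\wedge Q$. If $x_0<x$,
choose $1-\prev(Q)=(1-x)/(1-x_0)$ and put $T=T_0\vee Q$. As $Q^*$ is independent of the
clocks of the old cells, $\prev(T)=x$. By (\ref{EQ:COVD}), the covariance with $C_0$ has
been multiplied by $1$, $x/x_0$, or $(1-x)/(1-x_0)$. In each case
\[
\gamma(T,C_0)\ge x(1-x)\,\gamma(T_0,C_0).
\]
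The compound $T$ uses at most $\binom r2+2r^2+1\le3r^2$ rules, whose antecedents have
probability at most $2p$.

\emph{The value $y$.}
Let $F$ be the disjunction of the cells used so far. By (\ref{EQ:PAR}),
$P(F)\le(2r^2+r+1)p\le\eta$. Outside $F$ we have $\prev(T^a)=x$, so
$\prev(T\wedge F)=xP(F)$. Hence $y_0=\prev(T\wedge C_0)/x$ satisfies $0\le y_0\le P(F)\le y$.
Since $y\le1-P(F)$, we can choose an event $D\subseteq\no F$ of probability $y-y_0$. For
$C=C_0\vee D$ we get $\prev(T\wedge C)=xy$ and $\gamma(T,C)=\gamma(T,C_0)$.

\emph{The antecedents.}
Split each cell of $F$ into $q$ equally probable parts, and apply
Remark~\ref{REM:SPLIT} to each rule. The previsions are unchanged. There are now at most
$3r^2q^2\le n$ rules, and their antecedents have probability at most $2p/q\le h$.

Finally, by (\ref{EQ:BASIC}), (\ref{EQ:PAR}), and $L\ge\ell/4$,
\[
y-z=\frac{\gamma(T,C)}x\ge(1-x)\frac{pr\sqrt L}{32}
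=\frac{(1-x)\eta\,h\,rq\sqrt L}{128}
\ge\frac{(1-x)\eta}{512\sqrt3}\,h\sqrt{n\ell},
\]
and $512\sqrt3<900$.\qed
\end{proof}

In particular, for fixed $0<x,y<1$, the set $Z_n(x,y,h)$ shrinks to the point $y$ if and
only if $nh^2\to0$. At the scale $n\approx h^{-2}$ we can locate, with the sharp constant,
the point at which the bounds of \cite{SPG17} become attainable.

\begin{theorem}\label{THM:NUMBER}
Let $0<x,y<1$ and $h>0$, and let $\nu$ be the least $n$ such that $xy\in Z_n(x,y,h)$. Then
\[
\frac{4x(1-x)y^2}{h^2}\ \le\ \nu\ \le\
\Big\lceil\frac{2xy}h\Big\rceil\,\Big\lceil\frac{2(1-x)y}h\Big\rceil .
\]
The least $n$ such that $xy+1-x\in Z_n(x,y,h)$ satisfies the same inequalities with $y$
replaced by $1-y$.
\end{theorem}
\begin{proof}
For the upper bound take $t=y$ in Remark~\ref{REM:ONE}, so that $P(C)=xy$. Split $G$ into
$\lceil2xy/h\rceil$ and $B$ into $\lceil2(1-x)y/h\rceil$ equally probable parts. Each part
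has probability at most $h/2$, and Remark~\ref{REM:SPLIT} gives the required compound.

For the lower bound, suppose that (\ref{EQ:PREM}) holds and that $z=xy$. Put $k=P(K)$,
$D=CK$, and $u=P(D)=xyk>0$. We have $\prev((C|K)\wedge\neg T)=z-xy=0$. By (\ref{EQ:STAT}),
it follows that $T^*_a=1$ almost surely for every cell $a\subseteq D$. So, by
(\ref{EQ:LOCAL}), almost surely on $\{T^*=0\}$ the first cell of $D$ is preceded by one of
its neighbours, and this neighbour lies outside $D$.

For $a\subseteq D$ let $w_a$ be the total probability of the neighbours of $a$ outside $D$,
and let $w=\sum_{a\subseteq D}p_aw_a/u$. By concavity,
\[
1-x\le\sum_{a\subseteq D}\frac{p_a}u\cdot\frac{w_a}{w_a+u}\le\frac w{w+u},
\]
that is, $w\ge u(1-x)/x$. On the other hand, two neighbours lie in a common $H_i$, so
\[
uw\le\sum_{i=1}^nP(H_iD)\,P(H_i\no D)\le\frac{nh^2k^2}4 .
\]
Hence $nh^2k^2/4\ge u^2(1-x)/x=x(1-x)y^2k^2$, as claimed. The last assertion follows from
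Remark~\ref{REM:MIX}.\qed
\end{proof}

\begin{remark}
Let $x=y=1/2$, so that the interval of \cite{SPG17} is $[0.25,0.75]$, and let $h=0.01$. For
one rule the exact interval is $[0.495,0.505]$. For a conjunction or a disjunction of any
number of rules it is contained in $(0.49,0.51)$. With arbitrary compounds, the least number
of rules for which $0.25$ or $0.75$ is attained is exactly $2500$.
\end{remark}

\begin{remark}\label{REM:NULL}
The recursion (\ref{EQ:REC}) also makes sense for a full conditional probability under which
some $H_i$ have probability zero. Theorems~\ref{THM:CONJ} and~\ref{THM:MAIN} remain true if
Definition~\ref{DEF:Z} allows this, with $P(K)>0$. Only the outer bounds need an argument. A
full conditional probability on a finite algebra is represented by layers $P_0,\dots,P_m$
\cite{CoSc02}. So it is the limit, as $\delta\to0$, of the conditional probabilities of the
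strictly positive measures $\sum_j\delta^jP_j$. Previsions of compounds are polynomials in the
conditional probabilities, and our outer bounds are continuous in $(x,y,h)$. Hence they pass
to the limit.
\end{remark}

\section{Concluding Remarks}\label{SEC:END}
The agreement between the generalized and the ordinary probabilistic modus ponens depends on
leaving the probability of the antecedent free. If each antecedent has probability at most $h$,
and $0<x,y<1$ are fixed, a conjunction or disjunction of rules determines the conclusion to
within $O(h)$, whatever its length. For arbitrary compounds the worst-case precision has order
$\Psi(n,h)$, and the original endpoints return only with a number of rules of order $h^{-2}$.

Theorem~\ref{THM:CONJ} is exact, and Theorem~\ref{THM:NUMBER} is asymptotically exact as
$h\to0$. Theorem~\ref{THM:MAIN} determines only the order of magnitude, and we have not optimized
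its constants. Their best values remain open, as does the form of the bounds when the
probabilities of the individual rules are assessed as well.

\end{document}
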